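# Entropy-MCMC at the Edge of Stability: The Low-Temperature Sampling Law on a Manifold of Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-MCMC couples the weights of a network to a guiding variable in order to sample flat basins. The weight marginal of its target is nevertheless the ordinary posterior, so it has been unclear whether the algorithm has a lasting preference for flatness. We determine what it samples near a nondegenerate manifold of minima, with exact gradients, a fixed step size $\alpha$ below the coupling parameter $\eta$, and vanishing temperature. Put $\Lambda=4(\eta-\alpha)/(\alpha(2\eta-\alpha))$. Started at a minimum of sharpness at most $\Lambda$, the chain samples the connected region of such minima from the posterior reweighted by $\det(I-\nabla^2f/\Lambda)^{1/2}$. For smooth overparameterized least-squares models with a smooth positive prior, this holds for almost all labels and almost all $\Lambda$. Shifting the gradient evaluation by half of the noise removes the determinant. In the same limit, this samples the posterior conditioned on the flat region, with one gradient per step and no Hessian. The main step is a diffusion limit that continues through the edge of stability, with any number of critical eigenvalues. For compact flat regions, the same argument shows that gradient descent with polynomially small noise follows a sharpness-constrained gradient flow along the manifold.

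## 1 Introduction

Flat minima are widely believed to generalize better than sharp ones, and Bayesian methods would like to spend their samples on them. Li & Zhang (2024) proposed Entropy-MCMC (EMCMC) for this purpose. It attaches a guiding variable to the weights by a spring and applies Langevin updates to the pair, at the cost of one gradient per step. Their analysis covers strongly convex losses and leaves the non-log-concave case open.

The central question, which minima the algorithm prefers, arises only in that case. The target distribution does not answer it, because integrating out the guide returns the original posterior. A lasting preference can only come from the discrete updates.

This places the problem at the *edge of stability*. A gradient step of size $h$ is unstable at minima whose top Hessian eigenvalue exceeds $2/h$. Noise moves a sampler along a valley of minima, and typically carries it to this threshold in finite time. There the valley stops attracting the iterates, and the classical theory of diffusion along manifolds no longer applies. To find the sampling law, one has to know what happens next.

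We resolve this in the low-temperature limit, for exact gradients and a nondegenerate manifold of minima. Our contributions are the following.

- **A limit theorem through the edge.** On a compact flat region, for almost every step size, the Langevin chain converges to a reversible diffusion confined to that region (Theorem 1). We assume nothing about the trajectory or the multiplicity of the top eigenvalue.
- **The sampling law.** We identify the law of the collected samples, on noncompact regions too when it is normalizable (Theorem 2). For EMCMC it is the posterior times $\det(I-\nabla^2f/\Lambda)^{1/2}$, cut off at sharpness $\Lambda$. A one-line change gives exact conditioning on the flat region (Corollary 1). The hypotheses hold generically for smooth overparameterized least squares (Corollary 2).
- **Constrained gradient flow.** With weaker noise, on a compact flat region, the limit is gradient flow under the constraint $\nabla^2f\preceq(2/h)I$ (Theorem 3). To our knowledge, such a description with several critical eigenvalues had only been derived heuristically.

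## 2 Related Works

**Flatness-aware Sampling.** EMCMC builds on local entropy (Baldassi et al., 2016; Chaudhari et al., 2019). Bruno et al. (2025) make Langevin dynamics flatness-aware by randomly perturbing the weights. These methods are designed through a modified objective, whereas the preference we find is produced by the step size. Our half-noise shift is the scheme of Leimkuhler & Matthews (2013), in the form given by Vilmart (2015). Its exactness for Gaussian targets is known. What we add is that it conditions on flatness.

**Diffusion along Manifolds of Minima.** Katzenberger (1991) proved limit theorems for processes forced onto an attracting manifold, and Li, Wang & Arora (2022) applied them to SGD. Damian, Ma & Lee (2021) found a regularizer proportional to $-\log\det(I-h\nabla^2f/2)$ for SGD with label noise. Away from the edge, our drift is a calculation of the same kind. These analyses require strict stability, so they do not give the long-run law of a sampler that reaches the edge.

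**Edge of Stability.** Wu, Ma & E (2018) studied the selection of minima by linear stability, and Cohen et al. (2021) observed that training hovers at the threshold. Damian, Nichani & Lee (2023) explained this by self-stabilization: oscillations along the top eigenvector push the sharpness down. They relate gradient descent to a constrained trajectory for one unstable eigenvalue, under assumptions along that trajectory. Arora, Li & Panigrahi (2022) and Lyu, Li & Arora (2022) obtain limiting flows for normalized updates and for scale-invariant losses, also with a simple top eigenvalue. The central flows of Cohen et al. (2025) treat several eigenvalues through a semidefinite complementarity problem, using informal time averaging. We use the mechanism identified in these works, and justify the averaging in the valley limit.

## 3 Preliminaries

**Posterior on a Valley.** Let $f,g\in C^\infty(\mathbb R^d)$ be the loss and the negative log-prior. The posterior at temperature $T$ is proportional to $e^{-f/T-g}$. A tempered prior can be included in $f$. Write $H=\nabla^2f$, and call its top eigenvalue $\lambda$ the *sharpness*.

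**Assumption 1.** $\Gamma\subset\mathbb R^d$ is a smooth embedded submanifold of positive dimension. At every $y\in\Gamma$ we have $\nabla f(y)=0$, $H(y)\succeq0$ and $\ker H(y)=T_y\Gamma$.

Laplace's method in the normal directions (Hwang, 1980) gives the *limiting posterior* on $\Gamma$. Its density with respect to volume is proportional to $e^{-g}(\operatorname{pdet}H)^{-1/2}$, where $\operatorname{pdet}$ is the product of the nonzero eigenvalues.

We write $P$ and $P^\perp$ for the tangent and normal projections, $\nabla_\Gamma$ for the gradient on $\Gamma$, and $\Pi$ for the nearest-point projection onto $\Gamma$. For symmetric matrices, $\langle M,M'\rangle=\operatorname{tr}(MM')$, and $M^+$ is the pseudoinverse.

**Entropy-MCMC.** With exact gradients and temperature $T$ (Li & Zhang, 2024, Algorithm 1 and Appendix A), one simultaneous update is

$$
\begin{aligned}
\theta&\gets\theta-\alpha\big[\nabla f(\theta)+T\nabla g(\theta)+(\theta-\theta_a)/\eta\big]+\sqrt{2\alpha T}\,\xi,\\
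\theta_a&\gets\theta_a-\alpha(\theta_a-\theta)/\eta+\sqrt{2\alpha T}\,\xi',
\end{aligned}\tag{1}
$$

where $\xi,\xi'$ are independent standard Gaussian vectors. This is the unadjusted Langevin algorithm for the joint loss $U(\theta,\theta_a)=f(\theta)+|\theta-\theta_a|^2/(2\eta)$.

## 4 The Flat Posterior

### 4.1 From the Guiding Variable to a Sharpness Cutoff

**Lemma 1.** *Let $0<\alpha<\eta$ and*

$$
\Lambda=\frac{4(\eta-\alpha)}{\alpha(2\eta-\alpha)}.\tag{2}
$$

*Under Assumption 1, at a point $(y,y)$ with $y\in\Gamma$, we have $\nabla^2U\preceq(2/\alpha)I$ if and only if $H\preceq\Lambda I$. Up to positive factors independent of $y$,*

$$
\operatorname{pdet}\nabla^2U\propto\operatorname{pdet}H,\qquad \det\big(I-\tfrac\alpha2\nabla^2U\big)\propto\det(I-H/\Lambda).
$$

The guide thus lowers the stability threshold from $2/\alpha$ to $\Lambda$. Lemma 2 of Li & Zhang (2024) states that coupling preserves the smoothness constant, but its proof uses a row reduction that changes eigenvalues. For $H=1/\eta=1$ in dimension one, the top eigenvalue of $\nabla^2U$ is $(3+\sqrt5)/2$. This added stiffness is how the guide affects the samples.

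### 4.2 Sampling from Flat Regions

A *flat region* at level $\Lambda$ is a connected component $K$ of $\{y\in\Gamma:\lambda(y)\le\Lambda\}$. Its *edge* is $\partial K=K\cap\{\lambda=\Lambda\}$, and $K^\circ=K\setminus\partial K$. For $s\ge0$, the *flat posterior* is the probability measure on $K$ given, when normalizable, by

$$
\rho_{\Lambda,s}\propto e^{-g}\,w\,d\mathrm{vol},\qquad w=(\operatorname{pdet}H)^{-1/2}\det(I-H/\Lambda)^{s/2}.\tag{3}
$$

For $s=0$ this is the limiting posterior conditioned on $K$.

We study the family of chains

$$
x_{n+1}=x_n-h\nabla f(x_n+\gamma\sigma\xi_n)-hT\nabla g(x_n)+\sigma\xi_n,\qquad \sigma=\sqrt{2hT},\tag{4}
$$

with independent standard Gaussian $\xi_n$. Throughout,

$$
\gamma\in\{0\}\cup[\tfrac12,\infty),\qquad s=(1-2\gamma)^2.
$$

The choice $\gamma=0$ is the usual Langevin update, and $\gamma=\frac12$ is the Leimkuhler–Matthews scheme. EMCMC is (4) for the loss $U$, with $h=\alpha$ and $\gamma=0$.

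## 5 Theoretical Analysis

We need one condition at the edge: some direction along the valley lowers all critical eigenvalues.

**Assumption 2.** $K$ is a flat region at level $\Lambda$ and is closed in $\mathbb R^d$. For every $y\in\partial K$ there is $v\in T_y\Gamma$ such that $\nabla^3f(y)[v,e,e]<0$ for all nonzero $e\in\ker(\Lambda I-H(y))$.

**Lemma 2.** *Under Assumption 1, for almost every $\Lambda$, such a direction $v$ exists at every point of $\Gamma$ with sharpness $\Lambda$.*

For the chain (4), set $\Lambda=2/h$ and $B=2I-hH$, so that $B\succeq0$ on $K$. For a fixed symmetric matrix $M$, define

$$
D_y[M]=\tfrac12\nabla_\Gamma\langle B(\cdot),M\rangle(y).
$$

The inward normals at an edge point are the vectors $D_y[M]$ with $M\succeq0$ and $\langle B(y),M\rangle=0$. For $\tau\in\{0,1\}$ and a Brownian motion $W$ in $\mathbb R^d$, consider

$$
dY=\big(-\nabla_\Gamma g+\tau\nabla_\Gamma\log w+\tau\Delta\Pi\big)(Y)\,dt+\sqrt{2\tau}\,P(Y)\,dW+D_Y[dL].\tag{5}
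$$

A *solution* is a continuous adapted pair $(Y,L)$ such that $Y$ stays in $K$, the matrix process $L$ starts at zero and has positive semidefinite increments, and $\int\langle B(Y),dL\rangle=0$. If $s\tau>0$, we also require $\operatorname{tr}B(Y)^{-1}$ to be locally integrable in time.

For $\tau=1$, this is the diffusion with generator $\Delta_\Gamma+\nabla_\Gamma\log\rho_{\Lambda,s}\cdot\nabla_\Gamma$ and normal reflection at the edge. For $\tau=0$, it is the gradient flow of $g$ constrained to $K$.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\Lambda=2/h$ and $K$ compact. Fix $h$ and $\gamma$, and let $T\to0$ with $x_0\to y_0\in K$.*

1. *The process $t\mapsto x_{\lfloor t/(hT)\rfloor}$ converges in law, uniformly on bounded intervals, to the pathwise unique $Y$ solving (5) with $\tau=1$ and $Y_0=y_0$.*
2. *$Y$ is Markov, is reversible for $\rho_{\Lambda,s}$, and spends zero time on $\partial K$. Its law converges to $\rho_{\Lambda,s}$ in total variation, uniformly in $y_0$.*
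3. *If $s<2$ and the top eigenvalue is simple at some edge point, then $Y$ hits $\partial K$ almost surely.*

Part 3 includes the usual Langevin update, so the edge cannot be avoided when studying its long-run behavior.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\Lambda=2/h$, and let (3) be normalizable. Start (4) at a point from which gradient descent on $f$ with step $h$ converges to a point of $K$, for example at a point of $K$. For bounded continuous $\varphi$, put $S_N=N^{-1}\sum_{n<N}\varphi(x_n)$. Then*

$$
\lim_{t\to\infty}\ \limsup_{T\to0}\ \mathbb E\Big|S_{\lfloor t/T\rfloor}-\int\varphi\,d\rho_{\Lambda,s}\Big|=0.\tag{6}
$$

*If $K$ is compact, take any budget $N=N_T$ with $TN\to\infty$ and $N\le\exp(T^{-1/5})$. Then, as $T\to0$, we have $S_N\to\int\varphi\,d\rho_{\Lambda,s}$ in probability, and the law of $x_N$ converges weakly to $\rho_{\Lambda,s}$.*

**Corollary 1 (Entropy-MCMC).** *Let $0<\alpha<\eta$, and let Assumptions 1 and 2 hold with $\Lambda$ given by (2). Start (1) at $\theta=\theta_a\in K$. The conclusions of Theorem 2 hold for both $\theta$ and $\theta_a$, with limiting law*

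$$
\rho_{\Lambda,1}\ \propto\ (\text{limiting posterior})\times\det(I-H/\Lambda)^{1/2}\,\mathbf 1_K,
$$

*provided it is normalizable. If $\nabla U$ is instead evaluated after adding half of the current noise, the same holds with $\rho_{\Lambda,0}$, the limiting posterior conditioned on $K$.*

So EMCMC does prefer flat minima in this limit. Relative to plain Langevin updates with the same step size, its density on $K$ is proportional to

$$
\prod_i\left(\frac{1-\lambda_i/\Lambda}{1-\alpha\lambda_i/2}\right)^{1/2},
$$

which decreases in every Hessian eigenvalue $\lambda_i$. Any cutoff $\Lambda\in(0,2/\alpha)$ is obtained by taking $\eta=\alpha(4-\alpha\Lambda)/(4-2\alpha\Lambda)$.

The corollary also shows the limits of the guide. Plain Langevin updates with the larger step $2/\Lambda$ have the same limiting law. As $\alpha\to0$ with $\eta$ fixed, $\Lambda\to\infty$ and the reweighting factor tends to one.

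**Corollary 2 (Overparameterized models).** *Let $f(\theta)=\frac12|F(\theta)-b|^2$, with $F:\mathbb R^d\to\mathbb R^m$ smooth and $d>m$, and let $\int e^{-g}<\infty$. For almost every label vector $b$ that can be interpolated, and almost every $\Lambda$, the set $\Gamma=F^{-1}(b)$ satisfies Assumption 1. Each of its flat regions satisfies Assumption 2 and has a normalizable flat posterior.*

In particular, (6) applies to interpolating networks of any architecture with smooth activations.

**Theorem 3.** *Under the hypotheses of Theorem 1, take $\gamma=0$ and replace $\sigma^2$ by $2hT\tau_T$, where $\tau_T\to0$ and $\tau_T\ge T^q$ for some fixed $q$. Then $t\mapsto x_{\lfloor t/(hT)\rfloor}$ converges in probability, uniformly on bounded intervals, to the unique $Y$ solving (5) with $\tau=0$ and $Y_0=y_0$.*

Here the chain is slightly noisy gradient descent on $f+Tg$. In the proof, the multiplier $L$ arises as the accumulated covariance of the oscillations, as the central-flow heuristic predicts.

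All three theorems rest on one deterministic inequality for the gradient step $G(x)=x-h\nabla f(x)$. Write $u=x-\Pi(x)$.

**Lemma 3.** *Under Assumption 1, let $K$ be a compact flat region at level $2/h$. Near $K$ there is a smooth function $\Psi\asymp|u|^2$ such that, for every $z\in K$, the function $V_z(x)=\frac12|\Pi(x)-z|^2+\Psi(x)$ satisfies*

$$
V_z(G(x))-V_z(x)\le-\tfrac12u^\top B(z)u+C_1V_z(x)|u|^2,\tag{7}
$$

*with $C_1$ independent of $x$ and $z$.*

The stability matrix in (7) is evaluated at the reference point $z$. Hence $V_z$ can decrease even when the current iterate is unstable and its oscillations are growing. Complete proofs are in Appendix A.

## 6 Examples

**A Product of Two Weights.** Let $f=\frac12(\theta_1\theta_2-1)^2$ and $g=0$. On the branch $(e^r,e^{-r})$, the sharpness is $\lambda=2\cosh2r$ and the volume element is $\sqrt\lambda\,dr$. The limiting posterior is therefore the improper measure $dr$. For every $\Lambda>2$, EMCMC samples the compactly supported density proportional to $(1-2\cosh(2r)/\Lambda)_+^{1/2}$. The half-noise variant samples $r$ uniformly from the same interval.

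**Matrix Factorization.** Let $f=\frac12\|X_1X_2-M\|_F^2$, with square factors and $M$ invertible. On $\Gamma=\{X_1X_2=M\}$, the nonzero Hessian eigenvalues are the sums of a squared singular value of $X_1$ and one of $X_2$. Flat regions are the components of $\{\|X_1\|_{\rm op}^2+\|X_2\|_{\rm op}^2\le\Lambda\}$ in $\Gamma$, and are compact. All three theorems apply for almost every $\Lambda>2\|M\|_{\rm op}$, including when the edge contains multiple critical eigenvalues.

## 7 Conclusion and Discussion

At low temperature on a valley of minima, Entropy-MCMC samples an explicit flat posterior. Its guide sets a sharpness cutoff, and self-stabilization enforces that cutoff without any Hessian computation.

The results are limits in fixed dimension, without rates in $T$. They concern one flat region, and do not say which region is reached from a sharp initialization. They do not cover minibatch noise, which changes the stability threshold. When $\alpha\ll\eta$, the guide moves the cutoff only slightly, so we do not claim that this mechanism explains the experimental gains of Li & Zhang (2024).

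## References

- D. Aldous. Stopping times and tightness. *Ann. Probab.*, 1978.
- S. Arora, Z. Li, A. Panigrahi. Understanding gradient descent on the edge of stability in deep learning. *ICML*, 2022.
- C. Baldassi et al. Unreasonable effectiveness of learning neural networks. *PNAS*, 2016.
- S. Bruno, Y. Hwang, J. An, S. Sabanis, D.-Y. Lim. Flatness-aware stochastic gradient Langevin dynamics. arXiv:2510.02174, 2025.
- E. Cépa. Problème de Skorohod multivoque. *Ann. Probab.*, 1998.
- P. Chaudhari et al. Entropy-SGD: Biasing gradient descent into wide valleys. *J. Stat. Mech.*, 2019.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
- Y. Cooper. Global minima of overparameterized neural networks. *SIAM J. Math. Data Sci.*, 2021.
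- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.
- A. Damian, E. Nichani, J. D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- M. Fukushima, Y. Oshima, M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed., 2011.
- C.-R. Hwang. Laplace's method revisited. *Ann. Probab.*, 1980.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.
- T. Kurtz. The Yamada–Watanabe–Engelbert theorem for general stochastic equations and inequalities. *Electron. J. Probab.*, 2007.
- T. Kurtz, P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. *Ann. Probab.*, 1991.
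- B. Leimkuhler, C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.
- B. Li, R. Zhang. Entropy-MCMC: Sampling from flat basins with ease. *ICLR*, 2024.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.
- P.-L. Lions, A.-S. Sznitman. Stochastic differential equations with reflecting boundary conditions. *Comm. Pure Appl. Math.*, 1984.
- T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- K. Lyu, Z. Li, S. Arora. Understanding the generalization benefit of normalization layers: Sharpness reduction. *NeurIPS*, 2022.
- G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM J. Sci. Comput.*, 2015.
- L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. *NeurIPS*, 2018.

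## Appendix A: Proof of Theorems

We use the notation

$$
A=I-hH=B-I,\qquad R=I-\gamma hH,\qquad \mu=\lambda_{\min}(B),\qquad\rho=\rho_{\Lambda,s}.
$$

Constants $c,C>0$ do not depend on $T$. In A.3–A.7, $K$ is compact and $\sigma^2=2hT\tau_T$ with $\tau_T\to\tau$. Either $\tau_T\equiv1$, or $\tau_T$ is as in Theorem 3.

### A.1 Lemmas 1 and 2

*Proof of Lemma 1.* Put $k=\alpha/\eta\in(0,1)$. Then

$$
2I-\alpha\nabla^2U=\begin{pmatrix}(2-k)I-\alpha H&kI\\kI&(2-k)I\end{pmatrix}.
$$

The lower right block is positive definite, and its Schur complement is $\frac{4-4k}{2-k}I-\alpha H=\alpha(\Lambda I-H)$. This gives the equivalence and the determinant identity.

An eigenvalue $\lambda_i>0$ of $H$ yields two eigenvalues of $\nabla^2U$ with product $\lambda_i/\eta$. A zero eigenvalue yields $0$ and $2/\eta$. This gives the identity for $\operatorname{pdet}$. ∎

*Proof of Lemma 2.* Suppose no such $v$ exists at $y$. The forms $\partial_vH$, restricted to $\ker(\Lambda I-H)$, then make up a linear space that misses the open cone of negative definite forms. By separation, there is a nonzero $M\succeq0$ supported on this kernel with $\langle\partial_vH,M\rangle=0$ for all $v\in T_y\Gamma$.

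Rescale and write $M=ZZ^\top$ with $Z\in\mathbb R^{d\times d}$ and $\|Z\|_F=1$. Since $HZ=\Lambda Z$, the pair $(y,Z)$ is a critical point of the smooth function $\operatorname{tr}(Z^\top H(y)Z)$ on $\Gamma\times\{\|Z\|_F=1\}$, with value $\Lambda$. Sard's theorem finishes the proof. ∎

### A.2 Geometry of the Flat Region

Near an edge point, choose coordinates on $\Gamma$ whose first direction at that point is the vector $v$ of Assumption 2. At nearby points, every unit bottom eigenvector of $B$ is close to the kernel at the edge point. So the Lipschitz function $\mu$ increases along the first coordinate at a rate bounded below.

Thus $\{\mu\ge0\}$ is locally the region above a Lipschitz graph. It follows that $K$ is path connected, $K^\circ$ is connected, and $\partial K$ has zero volume. For compact $K$, a finite cover also gives:

- **(G1)** $\mu<0$ at all points of $\Gamma\setminus K$ sufficiently close to $K$.
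- **(G2)** For small $\delta$, every $y\in K$ is within $C\delta$ of some $z\in K$ with $B(z)\succeq\delta I$.
- **(G3)** The image under $\mu$ of the volume measure on $K$ has bounded density near zero.

For $y,z$ in a compact part of $\Gamma$, we have $|P^\perp(y)(y-z)|\le C|y-z|^2$. Taylor's formula then gives

$$
\langle y-z,D_y[M]\rangle=\tfrac12\langle B(y)-B(z),M\rangle+O(|y-z|^2\|M\|).\tag{8}
$$

Differentiating $HP=0$ along $\Gamma$ gives $P(\partial_vH)P=0$. Together with the derivative of the log-determinant, this yields

$$
D_y[P(y)]=0,\qquad \nabla_\Gamma\log w=D_y\big[(hH)^++sB^{-1}\big]\quad\text{on }K^\circ.\tag{9}
$$

The matrix $(hH)^+$ is smooth on $\Gamma$ because $H$ has constant rank there.

### A.3 Lemma 3

Write $x=y+u$ and $G(x)=y'+u'$, with $y=\Pi(x)$ and $y'=\Pi(G(x))$. Matrices are evaluated at $y$ unless indicated. We have

$$
G(x)=y+Au-\tfrac h2\nabla^3f(y)[u,u]+O(|u|^3).
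$$

The vector $Au$ is normal at $y$, so $\Pi(y+Au)=y$. The derivative of $\Pi$ at $y+Au$ is $P+O(|u|)$. Hence

$$
y'=y+D_y[uu^\top]+O(|u|^3),\qquad u'=Au+q_y(u)+O(|u|^3),\tag{10}
$$

where $q_y$ is homogeneous quadratic and smooth in $y$. By (8),

$$
\tfrac12|y'-z|^2-\tfrac12|y-z|^2=\tfrac12u^\top(B-B(z))u+O\big(|u|^2(|y-z|^2+|u|^2)\big).\tag{11}
$$

Let $Q=\frac14I+\beta B$. Since $I-A^2=B(2I-B)=hHB$,

$$
AQA-Q=-\tfrac12B+\tfrac14B^2-\beta hHB^2.
$$

On normal spaces near $K$, $H$ is uniformly positive definite. Fix $\beta$ so large that

$$
u^\top(AQA-Q)u\le-\tfrac12u^\top Bu-|Bu|^2.\tag{12}
$$

Define the cubic form $c_y(u)=2(Au)^\top Q\,q_y(u)$, and set

$$
\Psi(x)=u^\top Qu+\tfrac12c_y(u).
$$

Close to $K$ we have $Q\succeq I/8$, so $\Psi\asymp|u|^2$ and $V_z\asymp|x-z|^2$. By (10),

$$
\Psi(G(x))-\Psi(x)=u^\top(AQA-Q)u+\tfrac12\big(c_y(u)+c_y(Au)\big)+O(|u|^4).
$$

The form $c_y$ is odd and $Au+u=Bu$. Therefore

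$$
|c_y(u)+c_y(Au)|\le C|u|^2|Bu|\le|Bu|^2+C'|u|^4.
$$

With (12), this gives $\Psi(G(x))-\Psi(x)\le-\frac12u^\top Bu+C|u|^4$. Adding (11) cancels the term $\frac12u^\top Bu$ and proves (7). ∎

### A.4 Confinement

**Lemma 4.** *For every $\varepsilon>0$ there are $\delta,c>0$ such that, for small $T$, all $N$, and $\operatorname{dist}(x_0,K)\le\delta$,*

$$
\mathbb P\Big(\max_{n\le N}\operatorname{dist}(x_n,K)>\varepsilon\Big)\le N\exp(-cT^{-1/4}).
$$

*Proof.* We may take $\varepsilon$ small. Put $m=\lfloor T^{-1/4}\rfloor$. We show that, except with probability $\exp(-cT^{-1/4})$, all of $x_1,\dots,x_m$ are within $\varepsilon$ of $K$ and at least one is within $\delta$. Restarting at the first such return, at most $N$ times, proves the lemma.

*Step 1: the total oscillation is bounded.* Except with probability $\exp(-cT^{-1/4})$, we have $|\xi_n|\le T^{-1/8}$ for all $n<m$. Work on this event. Near $K$ we then have $x_{n+1}=G(x_n)+O(T^{3/8})$.

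By (G2), choose $z$ with $B(z)\succeq\delta I$ and $V_z(x_0)\le C\delta^2$. As long as $C_1V_z(x_n)\le\delta/4$, Lemma 3 gives

$$
V_z(x_{n+1})\le V_z(x_n)-\tfrac\delta4|u_n|^2+CT^{3/8}.
$$

Note that $mT^{3/8}\to0$. Taking first $\delta$ and then $T$ small, induction yields

$$
V_z(x_n)\le C'\delta^2,\quad\operatorname{dist}(x_n,K)\le\varepsilon\quad(n\le m),\qquad\sum_{n<m}|u_n|^2\le1.\tag{13}
$$

*Step 2: the chain cannot linger near a sharp minimum.* We use a two-trajectory argument in the style of Jin et al. (2017). Let

$$
\mathcal S=\{y\in\Gamma:\delta/2\le\operatorname{dist}(y,K)\le2\varepsilon\},
$$

which is compact. Fix $y\in\mathcal S$. By (G1), $A=A(y)$ has an eigenvalue $-\|A\|<-1$, with unit eigenvector $e$.

Choose $b\in(1,\|A\|)$ different from the moduli of all eigenvalues of $A$, and put $\mathcal Q(v)=v^\top(A^2-b^2I)v$. Then

$$
\mathcal Q(Av)-b^2\mathcal Q(v)=|(A^2-b^2I)v|^2\ge c|v|^2.
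$$

So $\mathcal Q(A'v)\ge b^2\mathcal Q(v)$ for all $v$ and all $A'$ close to $A$. Also $Re=(1-\gamma h\lambda)e\ne0$, because $h\lambda>2$ and $\gamma\notin(0,\frac12)$. So $\mathcal Q(R'e)\ge c$ for all $R'$ close to $R(y)$.

Let $O_y$ be a small open ball around $y$. Condition on all the noise except $\langle\xi_n,e\rangle$. Suppose two values of this coordinate, differing by $a$, both respect the noise bound and keep $x_n,\dots,x_{n+\ell}$ in $O_y$.

After one step the two trajectories differ by $\sigma aR'e$, with $R'$ close to $R(y)$. Each later step multiplies the difference by a matrix close to $A$. The final difference is bounded, so $cb^{2(\ell-1)}\sigma^2a^2\le C$. The admissible values therefore lie in an interval of length $Cb^{-\ell}/\sigma$, which also bounds their probability.

*Step 3: the chain returns.* Cover $\mathcal S$ by finitely many balls $O_y$. Choose $r<\delta/2$ so that every ball of radius $r$ centered in $\mathcal S$ lies in one of them. Take $J$ disjoint blocks of $\lfloor(m-1)/J\rfloor$ consecutive indices in $\{1,\dots,m-1\}$.

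By (13), some block has $\sum|u_n|^2\le1/J$. By (10), on this block $\Pi(x_n)$ moves by at most $C/J+CT^{1/8}$. For a large fixed $J$ and small $T$, the whole block lies within $r$ of the projection $y$ of its first point.

If $y\notin\mathcal S$, this is the required return. The alternative has probability at most $\exp(-cT^{-1/4})$, by Step 2, a union bound over blocks and balls, and the polynomial lower bound on $\sigma$. ∎

### A.5 Identification of Limit Points

**Lemma 5.** *Let $x_0$ be independent of the noise and converge in probability to $Y_0\in K$. Then the processes $x_{\lfloor t/(hT)\rfloor}$ are tight, and every limit point is the continuous $Y$-component of a solution of (5). If $\tau=1$, it spends zero time on $\partial K$.*

*Proof.* Fix a time horizon, and realize $\sqrt{hT}\,\xi_n$ as the increments of $W$. By Lemma 4 there are $\varepsilon_T\to0$ such that the chain stays within $\varepsilon_T$ of $K$ with probability tending to one. We stop it otherwise. By Gaussian tails, we may also modify all smooth functions away from $K$ so that their derivatives are bounded, keeping $V_z\ge0$.

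For such a function $\phi$, Taylor expansion of (4) gives

$$
\begin{aligned}
\phi(x_{n+1})={}&\phi(G(x_n))+\sigma\nabla\phi\cdot R\xi_n\\
&+hT\Big[-\nabla\phi\cdot\nabla g+\tau_T\langle\nabla^2\phi,R^2\rangle-\tau_T\gamma^2h\,\nabla\phi\cdot\nabla\Delta f\Big]+r_n.
\end{aligned}\tag{14}
$$

Derivatives of $\phi$ are evaluated at $G(x_n)$, and the other coefficients at $x_n$. The remainder has conditional mean $O(T^{3/2})$ and conditional second moment $O(T^2)$. Its partial sums over $O(1/T)$ steps therefore vanish uniformly in probability.

*Tightness.* Define

$$
\Sigma^T(t)=\sum_{n<\lfloor t/(hT)\rfloor}u_nu_n^\top.
$$

Fix a small $\delta$. At any stopping time before the chain is stopped, choose $z$ by (G2), so that $V_z\le C\delta^2$. Until $V_z$ exceeds $\delta/(4C_1)$, (7) and (14) bound its conditional drift by $-\frac\delta4|u_n|^2+CT$.

Apply optional stopping over the next $\delta^2/(hT)$ steps. The level is exceeded with probability at most $C\delta$, and the expected sum of $|u_n|^2$ before that time is at most $C\delta$. Hence $\operatorname{tr}\Sigma^T$ increases by more than $\sqrt\delta$ in time $\delta^2$ with probability at most $C\sqrt\delta+o(1)$.

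This process starts at zero and its jumps vanish. By Aldous's criterion (1978), $\Sigma^T$ is tight with continuous limits. Formulas (10) and (14) with $\phi=\Pi$ give the same for $\Pi(x_n)$, and hence for $x_n$.

*Limit equations.* Let $(Y,\Sigma,W)$ be a joint limit point. Then $W$ is a Brownian motion for the joint filtration. Stieltjes integrals converge because $\Sigma^T$ has tight total variation, and stochastic integrals converge by Kurtz & Protter (1991).

Take $\phi=\Pi$ in (14), componentwise. On $\Gamma$, the derivative of $\Pi$ is $P$, and $PR=P$. Its second derivative along a normal vector vanishes, and $R$ is the identity on tangent vectors, so $\langle\nabla^2\Pi,R^2\rangle=\Delta\Pi$. Also $-hP\nabla\Delta f=2D_y[I]$. Finally, $\sum|u_n|^3\le\varepsilon_T\operatorname{tr}\Sigma^T\to0$. We obtain

$$
dY=(-\nabla_\Gamma g+\tau\Delta\Pi)\,dt+\sqrt{2\tau}\,P\,dW+D_Y[d\Sigma+2\tau\gamma^2I\,dt].\tag{15}
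$$

Next take $\phi=uu^\top$. This function and its gradient tend to zero uniformly along the chain. By (10),

$$
\phi(G(x))-\phi(x)=Auu^\top A-uu^\top+O(|u|^3),
$$

and $\langle\nabla^2\phi,R^2\rangle=2R^2P^\perp$ on $\Gamma$. Since also $Pu=0$, we get the following identities of measures in time:

$$
d\Sigma-A\,d\Sigma\,A=2\tau R^2P^\perp dt,\qquad P\,d\Sigma=0.\tag{16}
$$

*Zero time on the edge.* Let $\tau=1$, and let $Z_j$ be the $j$-th elementary symmetric function of the eigenvalues of $B$, for $1\le j\le d$. It is smooth. Where $B\succeq0$ has rank $j-1$, we have $Z_j=0$, and $\nabla_\Gamma Z_j$ is a positive multiple of $D_y[P_0]$, with $P_0$ the projection onto $\ker B$. This vector is nonzero by Assumption 2.

The occupation formula for the continuous semimartingale $Z_j(Y)$ gives

$$
\int\mathbf 1_{\{Z_j(Y)=0\}}|\nabla_\Gamma Z_j(Y)|^2\,dt=0.
$$

Taking all $j$ shows that $Y$ spends zero time on $\partial K$.

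*Solving for $\Sigma$.* Take densities in (16) with respect to $dt+d\operatorname{tr}\Sigma$. Diagonalize $A$ on the normal space, where its eigenvalues $a_i$ lie in $[-1,1)$. The left side multiplies the $(i,j)$ entry of $d\Sigma$ by $1-a_ia_j$, which vanishes only when $a_i=a_j=-1$.

At edge times $\tau\,dt$ vanishes. So $dL=\mathbf 1_{\partial K}(Y)\,d\Sigma$ is positive semidefinite and supported on $\ker B(Y)$.

At all other times, $d\Sigma$ is diagonal and absolutely continuous. On a normal eigenvector of $hH$ with eigenvalue $\nu$, the density of $d\Sigma+2\tau\gamma^2I\,dt$ is

$$
\tau\left[\frac{2(1-\gamma\nu)^2}{\nu(2-\nu)}+2\gamma^2\right]=\tau\left[\frac1\nu+\frac{s}{2-\nu}\right].
$$

By (9), equation (15) is now (5). Since $\Sigma$ is finite, $\operatorname{tr}B(Y)^{-1}$ is locally integrable when $s\tau>0$. ∎

### A.6 Uniqueness

The next comparison adapts the monotonicity arguments of Lions & Sznitman (1984) and Cépa (1998).

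**Lemma 6.** *Let $(Y,L)$ solve (5). Let $(Y',L')$, driven by the same $W$, meet every requirement of a solution except possibly $\int\langle B(Y'),dL'\rangle=0$. Write $B=B(Y)$, $B'=B(Y')$, and*

$$
\kappa_t=t+\operatorname{tr}(L_t+L'_t)+s\tau\int_0^t\operatorname{tr}(B^{-1}+B'^{-1})\,dt',
$$

*omitting the last term if $s\tau=0$. Then*

$$
\mathbb E\big[e^{-C\kappa_t}|Y_t-Y'_t|^2\big]\le\mathbb E|Y_0-Y'_0|^2+\mathbb E\int_0^t\langle B',dL'\rangle.\tag{17}
$$

*Proof.* Apply Itô's formula to $|Y-Y'|^2$. By (9), all terms of (5) have Lipschitz coefficients except $D_Y[s\tau B^{-1}dt+dL]$. By (8), the two exceptional terms contribute

$$
s\tau\langle B-B',B^{-1}-B'^{-1}\rangle\,dt+\langle B-B',dL-dL'\rangle+O(|Y-Y'|^2)\,d\kappa.
$$

The first term is nonpositive by concavity of $\log\det$. The second is at most $\langle B',dL'\rangle$, because $\langle B,dL\rangle=0$ and the matrices $B,B',dL,dL'$ are positive semidefinite. Multiply by $e^{-C\kappa_t}$, localize the martingale term, and apply Fatou's lemma. ∎

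### A.7 Theorems 1 and 3

*Convergence.* Lemma 6 gives pathwise uniqueness of $Y$. The Yamada–Watanabe argument (Kurtz, 2007) gives uniqueness in law. With Lemma 5, this proves Theorem 1(1). For $\tau=0$ the equation involves no noise, so its unique solution is deterministic. This proves Theorem 3.

From now on $\tau=1$. Convergence holds along every convergent sequence of starting points. Hence the law of $Y$ is continuous in $y_0$, and $Y$ inherits the Markov property from the chains.

*Reversibility.* For $\varepsilon\in(0,1)$, let $\rho_\varepsilon\propto\rho\exp(-\varepsilon\operatorname{tr}B^{-1})$. Let $Y^\varepsilon$ be the minimal diffusion on $K^\circ$ with generator $\Delta_\Gamma+\nabla_\Gamma\log\rho_\varepsilon\cdot\nabla_\Gamma$, driven by $W$. It is symmetric for $\rho_\varepsilon$.

The compactly supported cutoffs $\chi_j=\min\{1,(j\mu-1)_+\}$ increase to $1$ and satisfy $\int|\nabla_\Gamma\chi_j|^2d\rho_\varepsilon\to0$. The existence of such cutoffs implies recurrence, and hence infinite lifetime (Fukushima et al., 2011, §1.6).

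Start $Y$ from $\rho$ and $Y^\varepsilon$ from $\rho_\varepsilon$, with starting points that agree with probability tending to one as $\varepsilon\to0$. Lemma 6 applies with $Y'=Y^\varepsilon$ and $dL'=2\varepsilon B(Y^\varepsilon)^{-2}dt$. By stationarity, the last term of (17) is

$$
2t\int\varepsilon\operatorname{tr}B^{-1}\,d\rho_\varepsilon.
$$

It tends to zero by dominated convergence, since $ae^{-a}\le1$. By (G3),

$$
\mathbb E\operatorname{tr}L'_t\le Ct\int_K\varepsilon\mu^{-2}e^{-\varepsilon/\mu}\,d\mathrm{vol}\le C't.
$$

For $s>0$, (G3) also gives $\int\operatorname{tr}B^{-1}d\rho_\varepsilon\le C\int_K\mu^{s/2-1}d\mathrm{vol}<\infty$.

So $\kappa_t$ is tight as $\varepsilon\to0$, and (17) gives $Y^\varepsilon_t\to Y_t$ in probability for each $t$. Therefore $Y$ is reversible for $\rho$.

We record a bound for later use. Let $M$ and $\widehat M$ be the martingale parts of $Y^\varepsilon$ and of its time reversal on $[0,t]$. As in Lyons & Zheng (1988), the drifts cancel in

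$$
Y^\varepsilon_r-Y^\varepsilon_0=\tfrac12(M_r-\widehat M_t+\widehat M_{t-r}).
$$

Both martingales have second moment $2t\dim\Gamma$ at time $t$. Doob's inequality and Fatou's lemma give

$$
\mathbb E_\rho\sup_{r\le t}|Y_r-Y_0|^2\le18\,t\dim\Gamma.\tag{18}
$$

*Mixing.* Until it hits the edge, $Y$ is an elliptic diffusion on the connected manifold $K^\circ$. Its killed transition density is continuous and strictly positive. Fix a nonempty open set $O$ with compact closure in $K^\circ$.

Since $Y$ spends zero time on the edge, $\mathbb P_y(Y_1\in O)>0$ for every $y\in K$. This probability is lower semicontinuous in $y$, so it has a positive minimum. Hence $\mathbb P_y(Y_2\in\cdot)\ge c\,\mathrm{vol}|_O$ for all $y$. Doeblin's theorem completes part 2.

*Hitting the edge.* Let the top eigenvalue be simple at $y_1\in\partial K$. Nearby, $\mu$ is smooth with nonzero gradient, and the density of $\rho$ is $\mu^{s/2}$ times a smooth positive function. Choose $0<p<1-s/2$ and put $\Phi=\mu^p+|y-y_1|^2$. The generator applied to $\Phi$ equals

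$$
p(p-1+s/2)\mu^{p-2}|\nabla_\Gamma\mu|^2+O(\mu^{-1}).
$$

This is at most $-1$ on $K^\circ\cap\{|y-y_1|<r\}$ for small $r$. By optional stopping, from any point with $\Phi<r^2/2$ the process leaves this set in finite time, and does so through the edge with probability at least $\frac12$. By mixing, it visits $\{\Phi<r^2/2\}$ at arbitrarily large times. This proves part 3. ∎

### A.8 Theorem 2

Let $y_0\in K$ be the limit of gradient descent. If $n_T\to\infty$ slowly enough, then $x_{n_T}\to y_0$ in probability and $Tn_T\to0$. Discarding these steps, we may assume $x_0\to y_0$.

*Compact regions.* By Lemma 4, there are $\varepsilon_T\to0$ such that all $N$ iterates stay within $\varepsilon_T$ of $K$ with probability tending to one.

Given $\varepsilon>0$, choose $t$ such that $|\mathbb E_y\varphi(Y_t)-\int\varphi\,d\rho|\le\varepsilon$ for all $y\in K$. Put $\ell=\lfloor t/(hT)\rfloor$. Theorem 1 and compactness give, for small $T$,

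$$
\Big|\mathbb E_x\varphi(x_\ell)-\int\varphi\,d\rho\Big|\le2\varepsilon\qquad\text{whenever }\operatorname{dist}(x,K)\le\varepsilon_T.
$$

Conditioning at step $N-\ell$ proves convergence of the law of $x_N$. Conditioning in the same way for pairs of indices at least $\ell$ apart gives

$$
\mathbb E\Big|S_N-\int\varphi\,d\rho\Big|^2\le C(\varepsilon+\ell/N)+o(1).
$$

Since $\ell/N\to0$, this proves the compact case.

*Localization by an extra coordinate.* For general $K$ and large $j$, define

$$
f_j(x,\zeta)=f(x)+\tfrac12\psi_j(|x|^2)\zeta^2,\qquad\zeta\in\mathbb R.
$$

Here $\psi_j$ is smooth and nondecreasing, equals $\Lambda/2$ on $[0,(j+1)^2]$, and crosses $\Lambda$ with positive derivative at a point $r_j$. By Sard's theorem, we may take $r_j$ to be a regular value of

$$
(y,Z)\mapsto|y|^2-\operatorname{tr}(Z^\top B(y)Z)\quad\text{on }\Gamma\times\mathbb R^{d\times d}.
$$

On $\Gamma\times\{0\}$, the Hessian of $f_j$ is $\operatorname{diag}(H,\psi_j)$, so Assumption 1 holds. The flat region $K_j$ containing $y_0$ is a component of $K\cap\{|y|^2\le r_j\}$, and is compact.

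Suppose Assumption 2 failed for $K_j$ at a point $y$. Then $|y|^2=r_j$. Separation gives $M\succeq0$ supported on $\ker B(y)$ and $a\ge0$, not both zero, with $2D_y[M]=a\nabla_\Gamma|y|^2$. Assumption 2 for $K$ forces $a>0$. Writing $M/a=ZZ^\top$ then makes $r_j$ a critical value, a contradiction.

Theorem 1 therefore gives reversible limits $Y^j$ with invariant laws $\rho^j$. Up to normalization, $\rho^j$ is $\rho|_{K_j}$ times a factor that is at most one and equals one on $\{|y|\le j\}$. The sets $K_j$ exhaust the path connected set $K$, so $\rho^j\to\rho$ in total variation.

With probability tending to one on bounded rescaled time intervals, the original chain agrees with the $x$-part of the modified chain until it leaves $\{|x|<j\}$. The laws of the $Y^j$ before this exit are thus consistent. They define a Markov process $Y$ up to a possible explosion time.

*Ergodicity.* The bound (18) is uniform in $j$. Together with $\rho^j\to\rho$, it shows that $Y$ started from $\rho$ does not explode and is stationary. Positivity of the killed transition density makes every invariant set trivial, so $Y$ is ergodic.

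Let $p(y)$ be the probability, starting at $y$, that $Y$ explodes or that its time average of $\varphi$ fails to converge to $\int\varphi\,d\rho$. Birkhoff's theorem gives $p=0$ almost everywhere.

For $y\in K^\circ$, use the Markov property at time $t$ and the existence of the killed density. They bound $p(y)$ by the probability of exploding or hitting the edge before $t$, which tends to zero with $t$. So $p=0$ on $K^\circ$.

For $y\in\partial K$, at almost every $t$ the process has probability zero of being on the edge. So $p(y)$ is at most the probability of explosion before $t$, which again tends to zero.

Thus $p(y_0)=0$. In particular $Y$ does not explode, so the original rescaled chain converges to it on every bounded interval. Letting $T\to0$ and then $t\to\infty$ proves (6). ∎

### A.9 Corollaries 1 and 2

*Proof of Corollary 1.* The loss $U$ satisfies Assumption 1 on the diagonal copy of $\Gamma$, whose volume measure is a constant multiple of that of $\Gamma$. By Lemma 1, the diagonal copy of $K$ is a flat region of $U$ at level $2/\alpha$.

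With $k=\alpha/\eta$, its critical eigenvectors are $\tilde e=(e,-ke/(2-k))$ for $e\in\ker(\Lambda I-H)$. Since $\nabla^3U[(v,v),\tilde e,\tilde e]=\nabla^3f[v,e,e]$, Assumption 2 holds for $U$. Apply Theorem 2 with $h=\alpha$ and $\gamma\in\{0,\frac12\}$, and identify the density by Lemma 1. ∎

*Proof of Corollary 2.* As in Cooper (2021), Sard's theorem makes almost every $b$ a regular value of $F$. Then $\Gamma$ is a submanifold that is closed in $\mathbb R^d$. On it, $H=J^\top J$, where the Jacobian $J$ of $F$ has full row rank. This gives Assumption 1, and Lemma 2 gives Assumption 2 for almost every $\Lambda$.

We have $\operatorname{pdet}H=\det(JJ^\top)$, so the coarea formula yields

$$
\int db\int_{F^{-1}(b)}e^{-g}(\operatorname{pdet}H)^{-1/2}\,d\mathrm{vol}\le\int_{\mathbb R^d}e^{-g}<\infty.
$$

The inner integral is finite for almost every $b$. Since $0\le\det(I-H/\Lambda)\le1$ on every flat region, (3) is normalizable. ∎
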